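\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\spn}{span}

\title{How Many Stages Does a Truthful Contract Need?\\
Non-Myopic Agents with Polynomial Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A principal (she) commits to a deterministic multi-stage contract with a non-myopic, undiscounted agent (he), whose best response to an incentive is a polynomial with $d\ge3$ unknown positive coefficients. We ask how many stages she needs in order to react to his actions while inducing truthful play. There are three thresholds. Some reaction is possible with $\lfloor d/2\rfloor+2$ stages (for $d\ge6$) and no fewer, well before the type can be identified. With a final monetary adjustment, this number is $\lceil d/2\rceil+1$. A reaction that is continuous in the type takes exactly $d+1$ stages. Ending with the complete-information Stackelberg incentive, assumed bounded, is possible with $2d+1$ stages. With an adjustment, $2d$ stages suffice if that incentive is smooth and the type space is small. For a generic analytic benefit function, these last two numbers are optimal among contracts that are continuously differentiable on some open set of types, even with adaptive monitoring.
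\end{abstract}

\section{Introduction}

Demand-response programs, eco-driving rewards and usage-based insurance all set future incentives from observed behavior. A common approach is to write the agent's cost in terms of finitely many unknown parameters and to estimate them from his responses \citep{ratliff}. With $d$ parameters and a myopic agent, one expects to spend $d$ stages on monitoring and to deploy the optimal incentive at stage $d+1$. A non-myopic agent, however, knows that he is being monitored, and may distort his early actions to improve his later terms.

Much of the literature tolerates such distortions and bounds their cost. \citet{amin} and \citet{haghtalab} obtain low regret against an agent who discounts the future, and \citet{zuo} obtains the optimal regret for a buyer with a scalar value by offering menus. \citet{dawkins} study a buyer who imitates a false value function, and \citet{albert} ask when repeated interaction helps against an equally patient agent.

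The closest work is that of \citet{dhn}, who require \emph{truthful play}: the myopic best response must be exactly optimal at every stage. For two stages and a continuous scalar type, they show that the second incentive cannot depend on the first action, and they restore this dependence with a monetary adjustment. This raises the question of whether two stages are simply too few, and of how many are needed when more than one parameter is unknown.

The informational overhead of incentives has been studied for static mechanisms, in terms of message dimension \citep{reichelstein}, communication \citep{fadel} and queries \citep{dobzinski}. There, a query does not itself affect payoffs. In a contract, each query is an incentive that is actually paid, so choosing it adaptively creates a new reason to manipulate.

In this paper, we answer the question for best responses that are polynomials with $d\ge3$ unknown positive coefficients, deterministic contracts, and no discounting. The least number of stages depends on what the principal wants to do.
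\begin{center}
\begin{tabular}{lcc}
\hline
Goal & No adjustment & With adjustment\\
\hline
React at all (Section~\ref{sec:any}) & $\lfloor d/2\rfloor+2$ & $\lceil d/2\rceil+1$\\
React continuously (Section~\ref{sec:cont}) & $d+1$ & $d+1$\\
Deploy the Stackelberg incentive (Section~\ref{sec:deploy}) & $2d+1$ & $2d$\\
\hline
\end{tabular}
\end{center}
The first two rows hold for every open convex type space, with $d\ge6$ needed to attain the top-left entry. The first row comes from Gauss quadrature. To offer the agent a choice between two options, the principal only needs one integral of his response curve, and about $d/2$ observations determine it.

The third row says that truthful play roughly doubles the length of the contract. Its upper bound $2d+1$ requires a bounded Stackelberg incentive, and its upper bound $2d$ requires a smooth one and a small type space. Its lower bounds apply to contracts that are continuously differentiable on some open set of types. They allow adaptive monitoring when the principal's benefit function is analytic and satisfies no algebraic differential equation. When the first $d$ incentives are fixed and distinct, they hold for every $C^2$ benefit function with negative second derivative. We are not aware of earlier bounds on the number of stages beyond the two-stage results of \citet{dhn}.

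\section{Problem Definition}

We follow the model of \citet{dhn}, with more stages and a $d$-dimensional type.

\subsection{Notations and Preliminaries}

For $u>0$ and $\xi\in\R^d$, let
\[
\psi(u)=(u,u^2,\dots,u^d),\qquad \Psi(u)=\int_0^u\psi,\qquad a_\xi(u)=\xi\cdot\psi(u).
\]
The functions $a_\xi$ are the polynomials of degree at most $d$ that vanish at $0$. We use the following consequence of Hermite interpolation throughout. If $w_1,\dots,w_m>0$ are distinct, then $\psi(w_1),\dots,\psi(w_m)$ are linearly independent when $m\le d$, and remain so after adding $\psi'(w_1)$ when $m\le d-1$.

\subsection{Single-stage Stackelberg Game}

The principal chooses an incentive $u\in U=(0,\infty)$ and the agent chooses an action $a\in A=(0,\infty)$. Their utilities are $\rho(a)-ua$ and $ua-\phi_\theta(a)$, where $\rho$ is the principal's benefit function and $\theta\in\Theta$ is the agent's type.

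\begin{assum}
We have $d\ge3$, the type space $\Theta\subseteq(0,\infty)^d$ is nonempty, open and convex, and $\phi_\theta(a)=\int_0^a a_\theta^{-1}$.
\end{assum}

The agent's unique best response to $u$ is then $a_\theta(u)$, and it gives him utility $\theta\cdot\Psi(u)$. The same formulas with $d=1$ give the model of \citet{dhn} with a quadratic cost. A \emph{Stackelberg incentive} for $\theta$ is a solution of
\begin{equation}\label{eq:stack}
\max_{u\in U}\ \big[\rho(a_\theta(u))-u\,a_\theta(u)\big].
\end{equation}

\begin{exmp}
An aggregator controls $d$ kinds of flexible load. At price $u$, a unit of the $i$th kind sheds an amount $u^i$, and the aggregator privately knows the mass $\theta_i$ of such units. Then $\phi_\theta(a)$ is his least cost of shedding a total of $a$.
\end{exmp}

\subsection{Multi-stage Contract with Unknown Type}

\begin{tcolorbox}[title={$T$-stage contract}]
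\begin{enumerate}
\item The principal commits to incentive functions $u_t:A^{t-1}\to U$ for $t\le T$, and to an adjustment $\pi:A^T\to\R\cup\{+\infty\}$.
\item At stage $t$, the incentive $u_t(a_1,\dots,a_{t-1})$ is posted. The agent plays $a_t$, which the principal observes.
\item The agent's cumulative utility is $\sum_t[u_ta_t-\phi_\theta(a_t)]-\pi(a_1,\dots,a_T)$.
\end{enumerate}
\end{tcolorbox}

The contract has \emph{no adjustment} if $\pi=0$.

\begin{defn}
A contract is \emph{truthful} if, for every $\theta\in\Theta$, playing $a_t=a_\theta(u_t)$ at every stage gives a finite cumulative utility that is maximal among all action sequences.
\end{defn}

We write $u_t[\theta]$ for the incentives that type $\theta$ meets under truthful play, and call the multiset $\{u_1[\theta],\dots,u_T[\theta]\}$ his \emph{schedule}.

\begin{defn}
A truthful contract \emph{reacts} if two types have different schedules. It \emph{reacts continuously} if, in addition, each $u_t[\theta]$ is continuous in $\theta$. It \emph{deploys} $g:\Theta\to U$ if $u_T[\theta]=g(\theta)$ for all $\theta$.
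\end{defn}

Reordering a fixed list of incentives does not count as a reaction, since it leaves both players' sums of stage utilities unchanged.

Let $V(\theta)$ be the cumulative utility of truthful play, and let
\[
M(\theta)=\sum_{t=1}^T\Psi(u_t[\theta]).
\]
The first lemma is an envelope theorem in the style of \citet{rochet} and \citet{milgrom}. It needs no regularity of the contract.

\begin{lem}\label{lem:env}
For a truthful contract, every type has a neighborhood on which, for some constant $C$,
\begin{equation}\label{eq:sub}
V(\theta)\ge V(\eta)+(\theta-\eta)\cdot M(\eta)-C|\theta-\eta|^2 .
\end{equation}
Moreover, for all $\theta,\eta\in\Theta$,
\begin{equation}\label{eq:env}
V(\theta)-V(\eta)=\int_0^1(\theta-\eta)\cdot M\big(\eta+s(\theta-\eta)\big)\,ds .
\end{equation}
\end{lem}

\begin{proof}
Suppose that $\theta/(1+\varepsilon)\le\eta\le(1+\varepsilon)\theta$ coordinatewise. Then $|a_\eta(u)-a_\theta(u)|\le\varepsilon a_\theta(u)$, and $a_\eta(u)$ lies between $a_\theta(u/(1+\varepsilon))$ and $a_\theta((1+\varepsilon)u)$. By answering $u$ as $\eta$ would, type $\theta$ therefore loses
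\begin{equation}\label{eq:loss}
\int_{a_\theta(u)}^{a_\eta(u)}\big(a_\theta^{-1}(a)-u\big)\,da
\le\varepsilon^2u\,a_\theta(u)\le(d+1)\varepsilon^2\,\theta\cdot\Psi(u).
\end{equation}
He can imitate $\eta$ at every stage, so
\begin{equation}\label{eq:mimic}
V(\theta)\ge V(\eta)+(\theta-\eta)\cdot M(\eta)-(d+1)\varepsilon^2\,\theta\cdot M(\eta).
\end{equation}
The cost $\phi_\theta$ decreases with each $\theta_i$, so $V$ is coordinatewise nondecreasing and hence locally bounded. Taking $\theta=(1+\varepsilon)\eta$ in \eqref{eq:mimic}, with $\varepsilon$ small and fixed, shows that $\eta\cdot M(\eta)$ is locally bounded. So is $M$, whose entries are positive. Now \eqref{eq:mimic} gives \eqref{eq:sub}.

By \eqref{eq:sub}, $V$ is locally Lipschitz, and its derivative along a segment is given by $M$ wherever that derivative exists. This proves \eqref{eq:env}.
\end{proof}

The second lemma describes the last action to which the schedule responds.

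\begin{lem}\label{lem:last}
If a truthful contract reacts, there are $k\in\{1,\dots,T-1\}$ and a convex set $F\subseteq\Theta$ such that the types in $F$ share their first $k$ incentives $u_1,\dots,u_k$, do not all have the same schedule, and satisfy
\begin{equation}\label{eq:span}
M(\theta)-M(\eta)\in\spn\{\psi(u_1),\dots,\psi(u_k)\}\qquad(\theta,\eta\in F).
\end{equation}
\end{lem}

\begin{proof}
Let $k$ be the least integer such that the first $k$ truthful actions determine the schedule. Then $1\le k\le T-1$, and some history $(a_1,\dots,a_{k-1})$ is produced by types with different schedules. This history fixes $u_1,\dots,u_k$. The types that produce it form the convex set $F=\{\theta\in\Theta:a_\theta(u_t)=a_t\text{ for }t<k\}$.

Take $\theta,\eta\in F$ and a small vector $\xi$ orthogonal to $\psi(u_1),\dots,\psi(u_k)$. Adding $\xi$ to a type on the segment $[\eta,\theta]$ changes neither his first $k$ actions nor, therefore, his value of $M$. By \eqref{eq:env},
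\[
V(\theta+\xi)-V(\eta+\xi)=V(\theta)-V(\eta).
\]
Also by \eqref{eq:env}, $V(\theta+\xi)-V(\theta)=\xi\cdot M(\theta)$, and likewise for $\eta$. Hence $\xi\cdot(M(\theta)-M(\eta))=0$.
\end{proof}

Conversely, condition \eqref{eq:span} lets the principal choose from a menu on the agent's behalf. An \emph{option} is a list of incentives $z\in U^n$ together with a fee $f$, collected through $\pi$. Its \emph{value} to type $\theta$ is $\theta\cdot\sum_j\Psi(z_j)-f$.

\begin{lem}\label{lem:menu}
Fix $u_1,\dots,u_k$ and a set of options in which each type has a best option. Suppose that the vectors $\sum_j\Psi(z_j)$ of any two options differ by an element of $\spn\{\psi(u_1),\dots,\psi(u_k)\}$. Then there is a truthful $(k+n)$-stage contract that posts $u_1,\dots,u_k$ and then gives each type a best option.
\end{lem}

\begin{proof}
Types with the same best responses to $u_1,\dots,u_k$ rank the options identically. After these stages, select a best option for the types consistent with the observed actions, or any option if there is no such type. Truthful play maximizes the utility of each of the first $k$ stages and secures the full value of a best option, so no deviation does better.
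\end{proof}

\section{Contracts with Arbitrary Reactions}\label{sec:any}

Identifying the type takes $d$ observations. This section shows that a truthful contract can react after about half as many.

\subsection{Inducing Truthful Play with Adjustment}

\begin{prop}\label{prop:adj}
A truthful $T$-stage contract that reacts exists iff $T\ge\lceil d/2\rceil+1$.
\end{prop}

Here and below it is enough to construct the shortest contract, since one can prepend stages with constant incentives and ignore the actions taken in them.

\begin{proof}
\emph{Sufficiency.} Let $k=\lceil d/2\rceil$, and let $u_1,\dots,u_k$ be the nodes of Gauss quadrature for the measure $u\,du$ on $[1,2]$. This rule is exact for polynomials of degree at most $2k-1\ge d-1$ \citep[Section~3.4]{szego}. Hence $\Psi(2)-\Psi(1)$ lies in the span of the $\psi(u_t)$.

Fix $\theta^0\in\Theta$. Apply Lemma~\ref{lem:menu} to two options: the incentive $1$ with no fee, and the incentive $2$ with fee $\theta^0\cdot(\Psi(2)-\Psi(1))$. Since $\Theta$ is open, each option is strictly preferred by some type.

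\emph{Necessity.} Take $k$ and $F$ from Lemma~\ref{lem:last}, and put $n=T-k$. Choose $\theta,\eta\in F$ with different schedules, and let $p_1,\dots,p_n$ and $q_1,\dots,q_n$ be their last $n$ incentives. Then
\[
M(\theta)-M(\eta)=\int_0^\infty\psi\,w,\qquad w(u)=\#\{j:p_j>u\}-\#\{j:q_j>u\}.
\]
The step function $w$ is nonzero and integer-valued, vanishes near $0$ and $\infty$, and has total variation at most $2n$. It therefore changes sign at most $n-1$ times. Choose a nonzero polynomial $r$ of degree at most $n-1$ with $rw\ge0$, and let
\[
x(u)=u\,r(u)\prod_{t\le k}(u-u_t)^2 .
\]
Then $x$ vanishes at $0,u_1,\dots,u_k$, and $\int xw>0$. By \eqref{eq:span}, this is impossible if $\deg x\le d$. Hence $2k+n\ge d+1$, that is,
\begin{equation}\label{eq:count}
T+k\ge d+1 .
\end{equation}
As $k\le T-1$, we get $2T\ge d+2$.
\end{proof}

\subsection{Inducing Truthful Play without Adjustment}

Without fees, every type prefers a higher incentive to a lower one. We therefore offer a choice between two pairs of incentives, one nested inside the other.

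\begin{prop}\label{prop:noadj}
Let $d\ge6$. A truthful $T$-stage contract with no adjustment that reacts exists iff $T\ge\lfloor d/2\rfloor+2$. The condition is necessary for every $d\ge3$.
\end{prop}

\begin{proof}
\emph{Sufficiency.} Let $k=\lfloor d/2\rfloor\ge3$. We will find disjoint intervals $I=[p,p']$ and $J=[q,q']$ in $U$, and $k$ nodes, such that $\Lambda=\int_J\psi-\int_I\psi$ lies in the span of the values of $\psi$ at the nodes, and $\Lambda_1<0<\Lambda_d$.

This is enough. Multiplying the intervals and nodes by $c>0$ preserves the span condition and replaces $\Lambda_i$ by $c^{i+1}\Lambda_i$. For a fixed $\theta^0\in\Theta$, the product $\theta^0\cdot\Lambda$ is then negative for small $c$ and positive for large $c$, so we can make it zero. The values of the options $(p,q')$ and $(p',q)$ differ by $\theta\cdot\Lambda$, which now takes both signs on $\Theta$. Lemma~\ref{lem:menu} gives the contract.

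For a small $\delta>0$, set
\[
\varepsilon=\delta^3,\quad h=\gamma\delta^{2k},\quad b=1+h\beta,\quad
I=[\varepsilon,2\varepsilon],\quad J=[1-h,1+h],
\]
\[
P(u)=\varepsilon^{k-1}R(u/\varepsilon),\qquad \omega(u)=(u-b)P(u).
\]
The unknowns are $\beta$, $\gamma$ and a monic polynomial $R$ of degree $k-1$. We impose the $k+1$ equations
\begin{equation}\label{eq:orth}
\int_Ju\,\omega Q\,du=\int_Iu\,\omega Q\,du
\end{equation}
for $Q=(u-b)u^j$ with $0\le j\le k-2$, for $Q=P$, and for $Q=\omega$.

Substitute $u=1+hz$ on $J$ and $u=\varepsilon z$ on $I$. In the three cases, the left sides carry the factors $h^3$, $h^2$, $h^3$, and the right sides carry $\varepsilon^{k+j+1}$, $\varepsilon^{2k}$, $\varepsilon^{2k}$. Divide the equations by $\varepsilon^{k+j+1}$, $\delta^{4k}$ and $\varepsilon^{2k}$, respectively. Since $h^3=\gamma^3\varepsilon^{2k}$, they remain polynomial in $\delta$ and the unknowns. At $\delta=0$ they read
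\[
\int_1^2z^{j+1}R\,dz=0\quad(j\le k-2),\qquad
\gamma^2\beta=0,\qquad
\gamma^3\big(\tfrac23+2\beta^2\big)=\int_1^2zR^2\,dz .
\]
These are solved by the monic orthogonal polynomial $R$ for $z\,dz$ on $[1,2]$, together with $\beta=0$ and a unique $\gamma>0$. The Jacobian in $(R,\beta,\gamma)$ is block triangular there, with a Gram matrix and two nonzero scalars on its diagonal. By the implicit function theorem, the solution persists for small $\delta$. The polynomial $R$ keeps $k-1$ simple roots in $(1,2)$, so $\omega$ has $k$ distinct positive roots, which we take as nodes.

Since $P(b)\ne0$, the chosen polynomials $Q$ form a basis of the polynomials of degree at most $k$. As $d\le2k+1$, every $a_\xi$ that vanishes at the nodes has the form $u\omega Q$ with $\deg Q\le k$. By \eqref{eq:orth}, it satisfies $\xi\cdot\Lambda=0$. This is the span condition.

It remains to check the signs. At $\delta=0$, $R$ minimizes $\int_1^2zR^2$ among monic polynomials of its degree. Comparing with $(z-3/2)^{k-1}$ gives $\gamma^3\le\frac94\cdot4^{-(k-1)}\le\frac9{64}$, so $\gamma<\frac34$. For small $\delta$ we obtain
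\[
\Lambda_1=2\gamma\delta^{2k}-\tfrac32\delta^6<0,\qquad
\Lambda_d\ge2\gamma\delta^{2k}-O(\delta^{3(d+1)})>0 .
\]

\emph{Necessity.} We show that $k\le T-2$ in Lemma~\ref{lem:last}, by the argument behind Proposition~1 of \citet{dhn}. If $k=T-1$, only $u_T$ varies on $F$. With no adjustment we have $V(\theta)=\theta\cdot M(\theta)$, so \eqref{eq:sub} gives, for nearby $\theta,\eta\in F$,
\[
\theta\cdot\big(\Psi(u_T[\eta])-\Psi(u_T[\theta])\big)\le C|\theta-\eta|^2 .
\]
When $u_T[\eta]\ge u_T[\theta]$, the left side is at least $\frac12\theta_1(u_T[\eta]^2-u_T[\theta]^2)$. By symmetry, $|u_T[\eta]^2-u_T[\theta]^2|=O(|\theta-\eta|^2)$ locally on $F$. So $u_T$ is constant on the convex set $F$, a contradiction. Now \eqref{eq:count} gives $2T\ge d+3$, which is the stated bound.
\end{proof}

\section{Contracts with Continuous Reactions}\label{sec:cont}

The contracts above jump between two options. If nearby types must receive nearby incentives, the saving from quadrature disappears.

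\begin{prop}\label{prop:cont}
A truthful $T$-stage contract that reacts continuously exists iff $T\ge d+1$. This holds both with and without adjustment.
\end{prop}

The construction monitors for $d-1$ stages, which leaves one direction of the type unknown. It then offers a curve of options whose ranking does not depend on that direction.

\begin{proof}
\emph{Sufficiency.} We use no adjustment. Let $u_t=t$ for $t\le d-1$, and define $\xi$ by
\[
a_\xi(u)=\omega(u):=u(u-1)\prod_{t=2}^{d-1}(t-u).
\]
Then $\xi^\perp$ is the span of the $\psi(u_t)$. We have $\omega>0$ on $(1,2)$, $\omega'(1)=(d-2)!$ and $\omega'(2)=-2(d-3)!$. As options, take the points $(p,q)$ of a compact integral arc of
\[
\dot p=1/\omega(p),\qquad\dot q=-1/\omega(q)
\]
in the square $B=(1,1+\varepsilon)\times(2-\varepsilon,2)$, where $\varepsilon<1/2$. The quantity $\xi\cdot(\Psi(p)+\Psi(q))$ is constant on the arc, so Lemma~\ref{lem:menu} applies.

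Fix a type, write $x=a_\theta$, and let $E$ be his value along the arc. Then $\dot E=x(p)/\omega(p)-x(q)/\omega(q)$. At a critical point the two ratios have a common value $\lambda>0$, and $c:=\omega(p)/\omega(q)=x(p)/x(q)\le p/q$. Since $x'/x\le d$ on $[1,2]$, at such a point
\begin{align*}
\frac{\omega(p)^2}{\lambda}\ddot E
&=\omega(p)\frac{x'(p)}{x(p)}-\omega'(p)
+c^2\Big(\omega(q)\frac{x'(q)}{x(q)}-\omega'(q)\Big)\\
&\le d\big(\omega(p)+\omega(q)\big)-\omega'(p)+(p/q)^2|\omega'(q)| .
\end{align*}
This bound does not depend on the type, and it tends to $-(d-2)!+\frac12(d-3)!<0$ as $(p,q)\to(1,2)$. For small $\varepsilon$, every critical point is thus a strict local maximum. It follows that $E$ has a unique maximizer, and that any critical point is this maximizer. By compactness and uniqueness, the maximizer is continuous in $\theta$.

We now choose the arc. Fix $\theta^0\in\Theta$. The ratio $\omega(p)/\omega(q)$ takes arbitrarily small and arbitrarily large values on $B$, so it equals $a_{\theta^0}(p)/a_{\theta^0}(q)$ at some point. Take an arc with this point in its interior. Type $\theta^0$ receives this point. The types for which it is critical lie in a hyperplane, so some type receives another point. As $p<q$ on $B$, their schedules differ.

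\emph{Necessity.} Take $k$ and $F$ from Lemma~\ref{lem:last}. The vector $z$ of the last $T-k$ incentives is continuous and nonconstant on the convex set $F$, so it takes infinitely many values. By \eqref{eq:span}, they all lie in a set of the form
\[
\Big\{z\in U^{T-k}:\ \sum_j\Psi(z_j)\in M_0+\spn\{\psi(u_1),\dots,\psi(u_k)\}\Big\}.
\]
This set is semialgebraic, hence a finite union of points and analytic cells \citep[Section~2.9]{bcr}. Being infinite, it contains a nonconstant analytic arc.

Let $v_1,\dots,v_m$ be the distinct nonconstant coordinate functions of the arc, with multiplicities $n_i$. At some parameter value they are pairwise distinct, differ from every $u_t$, and have nonzero derivatives. Differentiating there gives
\[
\sum_in_i\dot v_i\,\psi(v_i)\in\spn\{\psi(u_1),\dots,\psi(u_k)\}.
\]
This is a nontrivial linear relation among the values of $\psi$ at no more than $T$ distinct points. Hence $T\ge d+1$.
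\end{proof}

\section{Contracts that Deploy the Stackelberg Incentive}\label{sec:deploy}

So far the principal was free to choose whichever reaction is easiest to make truthful. We now prescribe the last incentive. Against a myopic agent, $d+1$ stages would deploy any function of the type.

\subsection{Inducing Truthful Play through Compensating Stages}

\begin{prop}\label{prop:upper}
Let $g:\Theta\to U$.
\begin{enumerate}
\item[(i)] If $g$ is bounded, it is deployed by a truthful contract with $2d+1$ stages and no adjustment.
\item[(ii)] If $g$ is $C^\infty$ near $\theta^0$, and the type space is restricted to a small enough ball around $\theta^0$, then $g$ is deployed by a truthful contract with $2d$ stages and a bounded adjustment.
\end{enumerate}
In both cases the first $d$ incentives are $1,\dots,d$, and every $u_t[\theta]$ is $C^1$ wherever $g$ is.
\end{prop}

\begin{proof}
The best responses to $1,\dots,d$ identify the type.

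(i) The map $z\mapsto\sum_{j\le d}\Psi(z_j)$ has an invertible derivative at $(1,\dots,d)$. So there is a smooth function $z:[0,\varepsilon]\to U^d$ for which $\Psi(r)+\sum_j\Psi(z_j(r))$ does not depend on $r$. Let $c=\sup g/\varepsilon$. The coordinates of $\Psi$ are homogeneous, so every type is indifferent among the options $(cz_1(r),\dots,cz_d(r),cr)$ with $0<r\le\varepsilon$. If the first $d$ actions are those of a type $\eta$, use $r=g(\eta)/c$. Otherwise use $r=\varepsilon$. No deviation changes the value of the option, so the contract is truthful.

(ii) Choose distinct incentives $z^0_1,\dots,z^0_{d-1}$ with $z_1^0=g(\theta^0)$, and define $\xi$ by $a_\xi(u)=u\prod_j(u-z_j^0)$. Near $z^0$, the map $z\mapsto\sum_{j<d}\Psi(z_j)$ parametrizes a hypersurface $\{G=0\}$, where $G$ is smooth and $\nabla G=\xi$ at the base point. Since $a_\xi$ has positive roots, $\xi$ is not parallel to $\theta^0$. Choose a linear hyperplane $\Sigma$ that contains $\theta^0$ but not $\xi$, and put $p^0=\Psi(g(\theta^0))+\sum_j\Psi(z_j^0)$. The Cauchy problem
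\begin{equation}\label{eq:hj}
G\big(\nabla W(\theta)-\Psi(g(\theta))\big)=0,\qquad
W(\theta)=p^0\cdot\theta\ \text{ on }\Sigma,\qquad\nabla W(\theta^0)=p^0
\end{equation}
is noncharacteristic because $\xi\notin\Sigma$. It therefore has a smooth solution near $\theta^0$ \citep[Section~3.2]{evans}. Thus $\nabla W=\Psi(g)+\sum_j\Psi(z_j)$ for smooth functions $z_j(\theta)$.

Differentiating \eqref{eq:hj} gives
\begin{equation}\label{eq:char}
D^2W\,\nabla G=\big(\nabla G\cdot\psi(g)\big)\nabla g .
\end{equation}
At $\theta^0$ the right side vanishes, since $z_1^0=g(\theta^0)$. So $D^2W(\theta^0)\xi=0$. This Hessian also vanishes on $\Sigma\times\Sigma$, and hence $D^2W(\theta^0)=0$.

Associate with a type $\eta$ the option $(z_1(\eta),\dots,z_{d-1}(\eta),g(\eta))$ with fee $f(\eta)=\eta\cdot\nabla W(\eta)-W(\eta)$. Its value to $\theta$ is $W(\eta)+(\theta-\eta)\cdot\nabla W(\eta)$. Let $B$ be a small open ball around $\theta^0$. If the first $d$ actions are those of some $\eta\in B$, use the option of $\eta$. Otherwise use the option of $\theta^0$.

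Near $\theta^0$, imitating $\eta$ in the first $d$ stages costs type $\theta$ at least $c|\theta-\eta|^2$ for some fixed $c>0$. This follows from the integral in \eqref{eq:loss}, because $\phi_\theta''>0$ and $\psi(1),\dots,\psi(d)$ is a basis. The gain in option value is at most $\frac12\sup_B\|D^2W\|\,|\theta-\eta|^2$, which is no larger once $B$ is small.

Finally, restrict the type space to a much smaller concentric ball. By strict convexity, actions that match no type in $B$ cost at least a fixed positive amount in the first $d$ stages. The gain from the option of $\theta^0$ tends to zero with the radius of the type space. So these deviations are unprofitable too.
\end{proof}

\subsection{The Compensating Stages Are Necessary}

We call a contract \emph{regular} if $\theta\mapsto(u_1[\theta],\dots,u_T[\theta])$ is $C^1$ on some nonempty open subset of $\Theta$. This includes all piecewise $C^1$ contracts and puts no restriction on $\pi$.

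\begin{defn}
A benefit function $\rho$ is \emph{generic} if it is real-analytic on $A$ and the functions $a,\rho'(a),\rho''(a),\dots$ satisfy no nontrivial polynomial identity with real coefficients.
\end{defn}

\begin{exmp}
The Gamma function satisfies no algebraic differential equation \citep{holder}, and the functions that do satisfy one form a vector space. So for any analytic $\rho_0$, the function $\rho_0(a)-\varepsilon\log\Gamma(1+a)$ is generic for all but at most one $\varepsilon$. In particular, $\rho(a)=a-\log\Gamma(1+a)$ is generic and strictly concave. Its Stackelberg incentives exist and are less than $\rho'(0)$.
\end{exmp}

\begin{prop}\label{prop:lower}
Suppose that a regular truthful contract deploys a function $g$ such that $g(\theta)$ solves \eqref{eq:stack} for every $\theta$. Assume one of the following:
\begin{enumerate}
\item[(a)] $\rho$ is $C^2$ with $\rho''<0$, and $u_1,\dots,u_d$ are distinct constants;
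\item[(b)] $\rho$ is generic.
\end{enumerate}
Then $T\ge2d$. If the contract has no adjustment, then $T\ge2d+1$.
\end{prop}

These bounds hold however small $\Theta$ is, so they match both parts of Proposition~\ref{prop:upper}. The obstruction is that the Jacobian of $M$ must be symmetric. In case (b), adaptive monitoring adds terms to this Jacobian that can restore symmetry at a given type. However, these terms are constant along certain lines of types, and we show that they cannot restore symmetry along a whole line.

\begin{proof}
\emph{Step 1: coordinates.} Work on an open set $O$ on which the $u_t[\theta]$ are $C^1$, shrinking it when needed. Near a type for which the number of distinct incentives is largest, the pattern of equalities among them is constant. List the distinct incentives in order of first appearance as
\[
w_1,\dots,w_d,\ v_1,\dots,v_m,
\]
and let $n_i\ge1$ be the multiplicity of $v_i$. If there are fewer than $d$ distinct incentives, complete the $w_t$ with distinct constants of multiplicity zero and put $m=0$. It suffices to prove that $m\ge d$, and that $m\ge d+1$ when there is no adjustment.

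Let $y_t=a_\theta(w_t)$. A repeated incentive produces a repeated action, so $w_t$ is a function of $y_1,\dots,y_{t-1}$. In particular, $w_t$ does not change when $\theta$ moves orthogonally to $\psi(w_1),\dots,\psi(w_{t-1})$, and $\nabla w_t$ lies in the span of these vectors. Since
\begin{equation}\label{eq:y}
\nabla y_t=\psi(w_t)+a_\theta'(w_t)\nabla w_t,
\end{equation}
the functions $y=(y_1,\dots,y_{d-1})$ and $s=y_d$ are local $C^1$ coordinates. We may assume that they range over a bounded box. Each $w_t$ depends on $y$ only. By interpolation, $\theta$ is a rational function of $(y,s,w)$ with rational coefficients, and it is affine in $s$.

By Lemma~\ref{lem:env}, $\nabla V=M$ on $O$. Hence the matrix
\begin{equation}\label{eq:H}
H=DM=H_0+\sum_{i=1}^mn_i\,\psi(v_i)\nabla v_i^{\top}
\end{equation}
is symmetric, where $H_0$ is the corresponding sum over the $w_t$. With no adjustment, differentiating $V=\theta\cdot M$ also gives $H\theta=0$.

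\smallskip
\emph{Step 2: the Stackelberg incentive.} Write $a$, $x'$ and $x''$ for the values at $g(\theta)$ of $a_\theta$ and its first two derivatives. The first-order condition for \eqref{eq:stack} is
\begin{equation}\label{eq:foc}
\rho'(a)=g+a/x'.
\end{equation}
Define
\[
\kappa=2-\frac{ax''}{(x')^2},\qquad
\zeta=(\kappa-1)\psi(g)+\frac a{x'}\,\psi'(g)\ne0 .
\]
Differentiate \eqref{eq:foc} and use $\nabla a=\psi(g)+x'\nabla g$. This gives $(\kappa-x'\rho''(a))\nabla a=\zeta$. So $\lambda=1/(\kappa-x'\rho''(a))$ is well defined, and
\begin{equation}\label{eq:grad}
\nabla a=\lambda\zeta,\qquad
\nabla g=\frac{\lambda\zeta-\psi(g)}{x'},\qquad
\theta\cdot\zeta=\kappa a,\qquad
\theta\cdot\nabla g=\lambda a\rho''(a).
\end{equation}

\smallskip
\emph{Step 3: case (a).} Here $H_0=0$. Since $\nabla g\ne0$, $g$ is one of the $v_i$. If $m\le d$, the $\psi(v_i)$ are independent, so $H\xi=0$ implies $\xi\cdot\nabla g=0$.

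If $m\le d-1$, choose $\xi$ orthogonal to every $\psi(v_i)$ but not to $\psi'(g)$. Then $H\xi=H^\top\xi=0$, whereas $\xi\cdot\nabla g\ne0$ by \eqref{eq:grad}. If $m\le d$ and there is no adjustment, $\xi=\theta$ gives the same contradiction. This proves case (a), and we assume (b) from now on.

\smallskip
\emph{Step 4: for fixed $y$, the function $s\mapsto a$ takes each value finitely often.} Along this line, $a_\theta=x_0+r\omega$, where $x_0$ is a fixed polynomial, $\omega(u)=u\prod_{t<d}(u-w_t)$, and $r$ is an injective affine function of $s$. Fix a value of $a$ and let $b=\rho'(a)$. By \eqref{eq:foc},
\[
x_0(g)+r\omega(g)=a,\qquad x_0'(g)+r\omega'(g)=\frac a{b-g}.
\]
The roots of $\omega$ are simple, so $g$ determines $r$. Eliminating $r$, we find that $g$ is either a root of $\omega$ or a solution of
\[
\Big(\frac{x_0-a}{\omega}\Big)'(u)=\frac a{(b-u)\,\omega(u)} .
\]
The right side has a simple pole at each root of $\omega$ other than $b$, while the derivative of a rational function has no simple pole. The equation is thus not an identity, and it has finitely many solutions.

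\smallskip
\emph{Step 5: a field of constants for a random line.} Draw $y$ and $s_0,s_1,s_2,\dots$ independently and uniformly from the corresponding factors of the box. The \emph{data at $s$} are the real numbers
\[
s,\quad v_1,\dots,v_m,\quad t_1=g,\quad t_N=\rho^{(N)}(a)\ \ (N\ge2),
\]
evaluated at $(y,s)$. Let $K_0\subset\R$ be the field generated over $\mathbb Q$ by $y$, $w(y)$ and the data at $s_1,s_2,\dots$. Let $K\supseteq K_0$ be obtained by adjoining the first partial derivatives of these generators. Both fields are countable, and neither depends on $s_0$. We claim that the following properties hold almost surely.

\begin{enumerate}
\item[(P1)] The gradient in $\theta=\theta(y,s_0)$, with $s_1,s_2,\dots$ held fixed, defines an $\R^d$-valued derivation $\nabla$ on the field generated by $K_0$ and the data at $s_0$. It maps $K_0(s_0)$ into $K(s_0)^d$.
\item[(P2)] The data $s_0,t_1,t_2,\dots$ at $s_0$ are algebraically independent over $K$.
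\item[(P3)] Any data at $s_0$ that are algebraically independent over $K_0$ are algebraically independent over $K$.
\end{enumerate}

For (P1), a polynomial in the generators with rational coefficients is a $C^1$ function of finitely many of the random variables. The set where it vanishes but its differential does not is a hypersurface, and so is null. There are countably many such polynomials. Almost surely, then, every polynomial relation that holds at the sampled point can be differentiated, which makes $\nabla$ well defined. By \eqref{eq:y} and induction on $t$, each $\nabla y_t$ has entries in $K(s_0)$. The chain rule gives the last assertion.

For (P2), condition on all variables except $s_0$. By Step 4, the law of $a$ has no atoms. Each of the countably many nonzero polynomials over $K$, evaluated at $(a,\rho'(a),\rho''(a),\dots)$, is a nonzero analytic function of $a$ and has countably many zeros. So $a,\rho'(a),\dots,\rho^{(N)}(a)$ are almost surely algebraically independent over $K$, for every $N$. By \eqref{eq:foc}, these $N+1$ numbers lie in $K(s_0,t_1,\dots,t_N)$. The $N+1$ generators of this field are therefore algebraically independent too.

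For (P3), we borrow from model theory the idea of recovering the coefficients of a relation from independent samples of its solutions \citep[Chapter~1]{pillay}. Let $X(s)\in\R^D$ be a vector of distinct monomials in the data at $s$. Let $c\in\R^D$ have entries that are rational polynomials in the generators of $K$, involving only $y,s_1,\dots,s_n$. There are countably many such pairs $(X,c)$. Given $y,s_1,\dots,s_n$, the vectors
\[
Y_j=X(s_j)\,\mathbf 1\{c\cdot X(s_j)=0\},\qquad j=0,n+1,n+2,\dots,
\]
are independent and identically distributed. Among any $\ell$ of them, at most $D$ lie outside the span of the others. By symmetry, $Y_0\notin\spn\{Y_j:j>n\}$ has probability at most $D/\ell$ for every $\ell$, and hence probability zero.

If $c\ne0$ and $c\cdot X(s_0)=0$, it follows that $X(s_0)$ lies in a subspace of $c^\perp$ spanned by vectors with entries in $K_0$. This proper subspace has a nonzero normal vector with entries in $K_0$. A nontrivial relation over $K$ thus yields one over $K_0$ among the same monomials, which proves (P3).

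\smallskip
\emph{Step 6: the highest derivative of $\rho$ cannot cancel.} Fix a sample satisfying (P1)--(P3), and evaluate all data at $s_0$. By (P2), $g\notin K$, so $g$ is not one of the $w_t$. Relabel so that $v_1=g$, and suppose that $m\le d$.

Let $z=(v_j)_{j\in J}$ be a maximal subfamily of the $v_i$ that is algebraically independent over $K_0(s_0,t_1,t_2,\dots)$. Let $N\ge1$ be the least integer such that every $v_i$ is algebraic over $K_0(s_0,t_1,\dots,t_N,z)$. Put
\[
L_0=K_0(s_0,t_1,\dots,t_N,v),\qquad L=K(s_0,t_1,\dots,t_N,v).
\]
The field $L$ is algebraic over $K(s_0,t_1,\dots,t_N,z)$, so (P2) and (P3) give $t_{N+1}\notin L$. The numbers $a,x',\kappa$ and the entries of $\theta$ and $\zeta$ lie in $L$. Define
\[
\mu=\lambda/x'\quad\text{if }N=1,\qquad\mu=\lambda\,t_{N+1}\quad\text{if }N\ge2 .
\]
In both cases $t_{N+1}\in L(\mu)$, and hence
\begin{equation}\label{eq:mu}
\mu\notin L .
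\end{equation}
By \eqref{eq:grad}, the vectors $\nabla t_1,\dots,\nabla t_{N-1}$ and $\nabla t_N-\mu\zeta$ lie in $L^d$.

The formal partial derivatives of $K_0(s_0,t_1,\dots,t_N,z)$ over $K_0$ extend uniquely to its algebraic extension $L_0$. We claim that the vector $\partial v/\partial t_N\in L_0^m$ is nonzero. If $N=1$, its first entry is $1$. If $N\ge2$ and the vector were zero, differentiating the monic minimal polynomial of each $v_i$ would show that its coefficients do not involve $t_N$, contrary to the choice of $N$. The entries of $\partial v/\partial t_N$ indexed by $J$ vanish, while those of the vectors $\partial v/\partial z_j$ form an identity matrix. So these $|J|+1$ vectors are linearly independent. Since $m\le d$, so are
\[
\sigma=\sum_in_i\frac{\partial v_i}{\partial t_N}\psi(v_i),\qquad
\tau_j=\sum_in_i\frac{\partial v_i}{\partial z_j}\psi(v_i)\quad(j\in J),
\]
all of which lie in $L^d$.

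Apply the derivation $\nabla$ to the minimal polynomial of $v_i$. By (P1), we obtain
\[
\nabla v_i-\sum_{j\in J}\frac{\partial v_i}{\partial z_j}\nabla z_j
-\frac{\partial v_i}{\partial t_N}\,\mu\zeta\ \in\ L^d .
\]
The entries of $H_0$ also lie in $L$ by (P1). Substituting into \eqref{eq:H} gives
\[
H=\sum_{j\in J}\tau_j\nabla z_j^\top+\mu\,\sigma\zeta^\top+B,
\qquad B\in L^{d\times d}.
\]

Suppose that $m\le d-1$. Then $\psi'(g)$, and hence $\zeta$, lies outside the span of the $\psi(v_i)$. So there are $\xi,\eta\in L^d$, orthogonal to every $\tau_j$, with $\xi\cdot\sigma=\eta\cdot\zeta=1$ and $\xi\cdot\zeta=\eta\cdot\sigma=0$. The symmetry of $H$ gives
\[
\mu+\xi^\top B\eta=\eta^\top B\xi,
\]
which contradicts \eqref{eq:mu}. Hence $m\ge d$.

Finally, suppose that $m=d$ and that there is no adjustment. Choose $\xi\in L^d$ orthogonal to every $\tau_j$, with $\xi\cdot\sigma=1$. By \eqref{eq:grad},
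\[
0=\xi^\top H\theta=\mu\kappa a+\xi^\top B\theta .
\]
The polynomial $2(a_\theta')^2-a_\theta a_\theta''$ has coefficients in $K(s_0)$ and is nonzero at $0$. By (P2) it does not vanish at $g$, so $\kappa\ne0$. Again $\mu\in L$, contrary to \eqref{eq:mu}.
\end{proof}

\begin{rem}
The bound $2d+1$ needs some condition on $\rho$. If $\rho$ is linear, a smooth Stackelberg incentive satisfies $\theta\cdot\nabla g=0$ by \eqref{eq:grad}. In Proposition~\ref{prop:upper}(ii), the fee has gradient $\nabla f=D^2W\,\theta$, so \eqref{eq:char} shows that $f$ is constant along the characteristics of \eqref{eq:hj}. It also vanishes on $\Sigma$. Hence $f=0$ near $\theta^0$, and on a small type space $2d$ stages suffice with no adjustment.
\end{rem}

\section{Concluding Remarks}

For agents with polynomial responses, the two-stage impossibility of \citet{dhn} gives way to a hierarchy of contract lengths. A truthful contract needs about $d/2$ stages to react and $d+1$ stages to react continuously. Under the conditions of Section~\ref{sec:deploy}, it needs about $2d$ stages to deploy the Stackelberg incentive. In each case where both numbers were determined, an unrestricted monetary adjustment saves at most one stage.

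These results concern which contracts exist. We have not optimized the principal's cumulative utility, and the compensating stages can be costly to her. We also leave open whether Proposition~\ref{prop:lower} holds without regularity, whether it holds for all strictly concave $\rho$ under adaptive monitoring, and whether $2d$ stages with adjustment suffice on large type spaces. Randomized incentives and discounting may lead to different thresholds.

\end{document}
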